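# Random Slopes and Unbounded Visits Identify Latent Class Mixed Model VAEs with Standard Networks, or with Any Decoder Given Rich Class Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The classes of a deep model for health trajectories can be read as phenotypes only if the data determine them. Existing guarantees ask the decoder to be known, or to be invertible at least piecewise. We remove this requirement for the latent class mixed model variational autoencoder (LCMM-VAE). We assume spline class curves, a random intercept and slope with a joint density, and arbitrarily many visits at freely varying times in a bounded window. The law of a visit given the subject's latent position is then identified up to an affine map, and the law of the latent trajectories up to that map and the symmetries of the decoder, in each of two cases. In the first, the decoder is *any* network with ReLU-type, ELU, tanh or sigmoid activations, whatever its weights and even with one binary output. In the second, the decoder is *arbitrary* and the class curves meet an explicit condition, which holds in latent dimension $L$ for almost all cubic splines with at least $L^3$ pieces. The competing model may have any decoder and any latent dimension. For Gaussian random effects and a compact symmetry group, which is automatic for these networks, the number of distinct classes, their proportions and the partition are identified too. Counterexamples show that the theorem fails without both hypotheses, and fails for any fixed number of visits.

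**Keywords:** identifiability, longitudinal data, variational autoencoders, random effects, latent class models, non-injective decoders

**Data and Code Availability.** The paper is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

Trajectory phenotyping sorts the subjects of a cohort into a few classes and describes each class by a curve. That description is useful only if no other set of classes explains the data equally well. This is a real concern, because a nonlinear measurement scale or skewed individual deviations can both imitate a class (Bauer and Curran, 2003). A learned decoder adds to the concern, since it can bend the latent space freely.

The LCMM-VAE of Letzelter et al. (2026) places a mixture of linear mixed models under such a decoder. Its authors prove identifiability when the decoder is fixed and injective, and leave the learned case open. The route they sketch needs an injective piecewise-affine decoder and known noise, none of which their fitted model guarantees. Injectivity is the hardest of these to justify. Training does not enforce it, and a continuous decoder cannot have it when there are fewer markers than latent coordinates.

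We show that the *random slope* can take its place. Whatever the decoder, a subject's expected measurement at time $t$ depends on its intercept $a$ and slope $b$ only through $a+bt$, so it is annihilated by $\partial_b-t\,\partial_a$. Any competing model obeys the same equation in its own random effects. The two equations together force the models to be affinely related, unless the decoder is constant along a polynomial vector field. We then exclude this obstruction in two independent ways.

All results assume a random intercept and slope with a density, and an unbounded number of visits. We contribute:

- **A rank criterion**, checked on a single latent trajectory, that identifies the observation model up to an affine map among all decoders of all latent dimensions (Theorem 3).
- **Identifiability for every network with standard activations** and spline class curves, with no genericity assumption on the weights and no lower bound on the number of markers (Theorem 1, Condition C1).
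- **Identifiability for every decoder** when the class curves are rich splines. This includes unknown noise and unknown non-ignorable missingness within a visit (Theorem 1, Condition C2).
- **Consequences and counterexamples**, which give conditions for identifying the classes and the noise, and show what cannot be relaxed (Sections 4.3 and 4.4).

## 2 Related Work

**Latent classes in statistics.** Latent-class mixed models use a parametric link between the latent process and the markers (Proust-Lima et al., 2017). Nonparametric measurement models are identified from three conditionally independent views, for finitely many latent values under rank conditions (Allman et al., 2009), and for continuous latents when certain integral operators are injective (Hu and Schennach, 2008). The latter fails for a binary marker. Cui and Xu (2026) show that, with binary responses at a single occasion and an unrestricted latent law, exact identifiability fails at almost every parameter, even when the link is known.

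**Identifiable deep generative models.** Khemakhem et al. (2020) use auxiliary variables, and Hälvä et al. (2021, 2024) use temporal or spatial dependence. All assume an injective decoder. Kivva et al. (2022) treat Gaussian-mixture priors with piecewise-affine decoders and known noise. They need weak injectivity for the prior and injectivity for the decoder, and they expect stronger assumptions to be necessary when latents outnumber observations. Wu (2026) allows non-injective piecewise-affine decoders between spaces of equal dimension, with every branch invertible. Sahani (2026) allows general noise, but needs each observation to move an exponential-family posterior over an open set of parameters, which excludes discrete markers.

**Sources of the techniques.** Reconstruction from a *generic* scalar output goes back to Takens (1981); see also Sontag (2002). Our differential equation on the space of lines is the first-order identity behind the equation of John (1938) for line integrals. Complex continuation of networks was used for identifiability by Fefferman (1994) and Vlačić and Bölcskei (2021), with observed inputs. Lemma 11 is related to rank concentration under shifts (Agrawal et al., 2013; Forbes et al., 2018), and its limit step is a case of Borel's fixed-point argument. The dimension count in Proposition 2 follows Heintz and Schnorr (1980). Our counterexamples borrow the Clifford systems of Ferus et al. (1981) and the Fourier constructions of multi-reference alignment (Bandeira et al., 2020).

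**Relation to prior work.** We know of no earlier result that identifies a nonlinear latent trajectory model for all weights of a standard network, or for all decoders, with finitely many random effects and no invertibility. In exchange, we need an unbounded number of visits, where the results above use one or a few observations per subject.

## 3 The Model

**Problem formulation.** Subjects are independent, so we drop the subject index. A subject is seen at times $t_1,\dots,t_n$ in a compact interval $\mathcal T$ of positive length. Each visit yields a record $y_j$ in a standard Borel space $\mathcal Y$.

Two models are *equivalent* if they give $(y_1,\dots,y_n)$ the same law for every $n$ and all distinct times. A cohort determines these laws if its schedules are independent of the other variables, have unbounded length, and have a positive density given their length. Primes mark the competing model.

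### 3.1 Generative Model

A *model* $\mathcal M$ has a latent dimension $L$, proportions $\pi_1,\dots,\pi_G>0$ and continuous class curves $\mu_g:\mathcal T\to\mathbb R^L$. A subject draws a class $c\sim\mathrm{Cat}(\pi)$. It then draws random effects $\omega=(a,b)\in\mathbb R^{2L}$ from a Lebesgue density that may depend on $c$. Its latent path and visits are

$$
U(t)=\mu_c(t)+a+bt,\qquad z_j=U(t_j)+\varepsilon_j,\qquad y_j\sim p(\cdot\mid z_j). \tag{1}
$$

The residuals $\varepsilon_j\sim\mathcal N(0,I_L)$ are independent of each other and of $(c,\omega)$. The records are drawn independently given the $z_j$. The *decoder* $p$ is any Markov kernel from $\mathbb R^L$ to $\mathcal Y$.

The LCMM-VAE with random-effect design $(1,t)$ is the case of Gaussian random effects, curves $\mu_g(t)=B^{(g)}x_S(t)$ and $p(\cdot\mid z)=\mathcal N(f(z),\operatorname{diag}\sigma_y^2)$.

Model (1) also covers missing data. Take $y_j$ to be the mask together with the values it reveals. The mask may then depend in any fixed way on the current latent state and the current markers, observed or not.

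### 3.2 The Effective Decoder

The *effective decoder* $h(u)$ is the law of a record given $U(t)=u$. Writing $\varphi$ for the standard Gaussian density, it gives a Borel set $A$ the probability

$$
h_A(u)=\int p(A\mid z)\,\varphi(z-u)\,dz .
$$

Each $h_A$ is real-analytic and satisfies $|\nabla h_A|\le1$. The data depend on $p$ only through $h$, since

$$
\Pr(y_1\in A_1,\dots,y_n\in A_n)=\mathbb E\prod_{j=1}^n h_{A_j}\bigl(U(t_j)\bigr). \tag{2}
$$

So $h$ is our target. How the noise divides between $\varepsilon$ and $p$ cannot be recovered in general. For $L=1$, the decoders $\mathcal N(z,1)$ and $\mathcal N(z/2,7/4)$ give $h'(u)=h(u/2)$.

We say that $h$ *ignores* a direction $v\ne0$ if $h(u+sv)=h(u)$ for all $u$ and $s$. Ignored directions can be removed without changing the data: project the path on their orthogonal complement, and average $p$ over the remaining residual coordinates. The *symmetry group* $\Gamma$ consists of the affine bijections $\gamma$ of $\mathbb R^L$ with $h\circ\gamma=h$.

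## 4 Identifiability

### 4.1 Conditions

A *spline* is a continuous curve with finitely many polynomial pieces $s_0,\dots,s_m$. We regard each piece as a polynomial on all of $\mathbb R$.

Let $\mathcal Q_L$ be the set of nonzero polynomials $P$ on $\mathbb R^L$ such that $P$ and its partial derivatives of all orders span a space of dimension at most $L$. A spline is *rich* if, for some $t\in\mathbb R$, no $P\in\mathcal Q_L$ vanishes at all of $s_0(t),\dots,s_m(t)$.

We use either of two conditions.

**(C1) Network decoder.** Records lie in $\mathbb R^K$, with $K\ge1$. The law $p(\cdot\mid z)$ depends on $z$ only through $f(z)$, has mean $f(z)$, and has first absolute moment $O(1+|z|)$. Here $f$ is a finite feed-forward network whose activations are among the identity, ReLU, LeakyReLU, (leaky) hard-tanh, ELU, tanh and sigmoid.

**(C2) Rich curves.** Every class curve is rich.

Condition C1 covers Gaussian markers with unknown variances and Bernoulli markers with a sigmoid output layer. Condition C2 does not involve the decoder. Both survive the removal of ignored directions. For C1, a direction ignored by $h$ is ignored by $f*\varphi$, hence by $f$. For C2, compose $P$ with the projection.

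### 4.2 Decoder and Trajectories

**Theorem 1.** *Let $\mathcal M$ have spline class curves, ignore no direction, and satisfy C1 or C2. Let $\mathcal M'$ be any model of Section 3.1. Then $\mathcal M'$ is equivalent to $\mathcal M$ if and only if there are an affine surjection $T:\mathbb R^{L'}\to\mathbb R^L$ and a coupling of the two models such that $h'=h\circ T$ and, almost surely,*

$$
U(t)=\gamma\,T\,U'(t)\quad\text{for all }t\in\mathcal T, \tag{3}
$$

*for a random $\gamma\in\Gamma$ that does not depend on $t$.*

In particular, $L$ is the smallest latent dimension of an equivalent model. If $\Gamma$ is trivial, the whole law of the latent path is identified up to $T$, with no parametric assumption on the random effects.

Richness is a mild requirement once there are enough knots.

**Proposition 2.** *If $L=1$, every spline is rich. If $L=2$, a cubic spline with simple knots is rich as soon as the jumps of its third derivative span $\mathbb R^2$. For any $L$ and any fixed simple knots giving at least $L^3$ pieces, Lebesgue-almost every cubic spline is rich.*

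The exceptional set of splines does not depend on the decoder.

Theorem 1 follows from a criterion that needs neither splines nor networks. Call class $g$ *regular* if, for some $(a,b)$, the only polynomial $r:\mathbb R\to\mathbb R^L$ of degree at most $2$ with

$$
r(t)\cdot\nabla h_A\bigl(\mu_g(t)+a+bt\bigr)=0\quad\text{for all }t\in\mathcal T\text{ and all }A \tag{4}
$$

is $r=0$. In words, with the decoder *known*, one subject's trajectory would determine to first order its intercept, its slope and an added quadratic term.

**Theorem 3.** *Let $\mathcal M$ and $\mathcal M'$ be equivalent, and let at least one class of $\mathcal M$ be regular. Then $h'=h\circ T$ for an affine surjection $T$. Moreover, there is a coupling under which (3) holds almost surely on the event that $c$ is regular.*

Appendix A proves Theorem 3. Appendix B shows that each of C1 and C2 makes every class regular, and proves Proposition 2.

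### 4.3 Classes and Noise

Call two curves *confounded* if some $\gamma\in\Gamma$ carries one to the other plus a polynomial of degree at most $1$. Classes with confounded curves can be merged by changing the random-effect density, so only a parametric assumption can separate them.

**Corollary 4.** *Let $\mathcal M$ be as in Theorem 1 and let $\mathcal M'$ be equivalent to it. Assume one of the following.*

1. *No two of the $\mu_g$, and no two of the $T\mu'_g$, are confounded.*
2. *The random effects of every class in both models are centred Gaussian, no two classes of one model give the same law of visits, and $\Gamma$ is compact. Under C1, compactness is automatic.*

*Then $G=G'$. After relabelling, the proportions, the class-conditional laws of the visits and the posterior class probabilities agree. In case 2 there are also $\gamma_g\in\Gamma$ such that $\gamma_gT$ carries the path law of class $g$ in $\mathcal M'$ to that in $\mathcal M$. Hence $h(\mu_g(t))=h'(\mu'_g(t))$ for all $t$.*

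With enough markers, a condition familiar from factor analysis (Anderson and Rubin, 1956) also separates the network from its noise.

**Corollary 5.** *Let $\mathcal M$ be as in Theorem 1 and let $\mathcal M'$ be equivalent to it, with $L'=L$. Let both decoders be Gaussian with constant diagonal covariance and Lipschitz means $f$ and $f'$. Suppose that, along some sequence $(u_n)$,*

$$f(u_n+z)-f(u_n)\to Jz\quad\text{for all }z,$$

*where $J$ has two disjoint sets of $L$ linearly independent rows. Then $T$ is an isometry, $f'=f\circ T$ and $\sigma'_y=\sigma_y$.*

For a ReLU or ELU network, the natural candidate for $J$ is its limiting Jacobian along a ray. Appendix C proves both corollaries.

### 4.4 Counterexamples

**Proposition 6.** *In each case below, there are two models whose effective decoders are related by no affine map.*

1. *They are equivalent, with Gaussian random effects, Gaussian decoders with quadratic means, $L=16$ and $K=6$.*
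2. *They are equivalent, and in each the only solution of (4) of degree at most $1$ is zero for some $(a,b)$.*
3. *They satisfy C2 and agree on all schedules of at most $n$ visits, for any prescribed $n$.*

So C1 and C2 cannot both be dropped, the degree $2$ in Theorem 3 cannot be lowered, and the number of visits in Theorem 1 cannot be bounded. The last two examples use non-Gaussian random effects. Appendix D gives the constructions.

## 5 Discussion

Random effects are usually introduced to absorb individual variation. Here they also probe the decoder, since each subject samples it along a different curve. The Gaussian residual has a second role as well. It makes the effective decoder analytic, and it turns the obstruction to identifiability into a differential equation that can be tested on one piece of a network at a time.

Condition C1 covers the architecture that Letzelter et al. (2026) fit to their simulation, under each of the four activations they try. Balanced classes and a narrowing output layer need no special treatment. Condition C2 bears on their proposal to model non-ignorable missingness: under the assumptions of Corollary 4, the classes are identified without specifying a within-visit mechanism. The law of the values that were never observed is not claimed to be identified.

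**Limitations.** The results concern population laws and give no rates. They say nothing about the optimum of a variational bound. Both models must have a non-degenerate random intercept and slope, so fits without random effects are not covered. Time is the only covariate, and the decoder must be the same at every visit. Activations outside the list in C1 need C2 or the rank criterion.

Three questions remain open. We do not know whether a fixed architecture with Gaussian random effects always needs only boundedly many visits. We do not know whether $L^3$ pieces can be reduced to order $L$. Finally, outside Corollary 5 we identify the smoothed network $f*\varphi$ and not $f$ itself.

## 6 Conclusion

Given a random intercept and slope, spline class curves and unboundedly many visits, the LCMM-VAE does not need an invertible decoder. Its effective decoder and latent trajectories are identified, up to an affine map and decoder symmetries, for every network with the listed activations. The same holds for every decoder once the class curves are rich. Quantitative versions of these statements are the next step.

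## Appendix A. The Rank Criterion

Two standard facts are used throughout. A real-analytic function on a connected open set is either identically zero or vanishes only on a null set. Convolution with $\varphi$ is injective on tempered distributions.

### A.1 From Visits to Trajectories

Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal Y$, and let $I=\mathcal A\times(\mathcal T\cap\mathbb Q)$. The left side of (4) is a finite signed measure in $A$ and is continuous in $t$. It therefore suffices to test (4) on $I$. Define

$$
F_g(\omega)=\bigl(h_A(\mu_g(t)+a+bt)\bigr)_{(A,t)\in I}\in[0,1]^I .
$$

Each coordinate is analytic in $\omega=(a,b)$.

**Lemma 7.** *If $\mathcal M$ and $\mathcal M'$ are equivalent, they can be coupled so that $F_c(\omega)=F'_{c'}(\omega')$ almost surely.*

*Proof.* The right side of (2) is continuous in the times, so it agrees in the two models also when times repeat. Thus $F_c(\omega)$ and $F'_{c'}(\omega')$ have the same mixed moments. Being bounded, they have the same law. Draw a point from this law, and then draw $(c,\omega)$ and $(c',\omega')$ from their conditional laws given that point. ∎

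### A.2 The Equation Imposed by the Random Slope

**Lemma 8.** *Let $C\subset\mathbb R^{2L'}$ be open and connected. Let $\Phi:C\to\mathbb R^{2L}$ be analytic with $F'_{g'}=F_g\circ\Phi$ on $C$. Assume that (4) has only the zero solution at every point of $\Phi(C)$. Then either $\Phi(C)$ is a null set, or there is an affine surjection $T$ with $h'=h\circ T$ that carries the path of $(g',\omega')$ to the path of $(g,\Phi(\omega'))$ for every $\omega'\in C$.*

*Proof.* Write $\Phi=(\alpha,\beta)$. For all $A$, all $t\in\mathcal T$ and all $\omega'=(a',b')\in C$,

$$
h'_A\bigl(\mu'_{g'}(t)+a'+b't\bigr)=h_A\bigl(\mu_g(t)+\alpha(\omega')+t\beta(\omega')\bigr). \tag{5}
$$

Apply $\partial_{b'_l}-t\,\partial_{a'_l}$. The left side gives zero. The right side gives (4) at $\Phi(\omega')$, with

$$
r(t)=\partial_{b'_l}\alpha+t\,\bigl(\partial_{b'_l}\beta-\partial_{a'_l}\alpha\bigr)-t^2\,\partial_{a'_l}\beta .
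$$

All three coefficients therefore vanish, for every $l$.

On a product of balls inside $C$, it follows that $\alpha$ depends only on $a'$, that $\beta$ depends only on $b'$, and that $D\alpha(a')=D\beta(b')$. Both Jacobians must then equal one constant $L\times L'$ matrix $Q$. By analyticity,

$$\Phi(a',b')=(Qa'+\alpha_0,\;Qb'+\beta_0)\quad\text{on }C.$$

If $Q$ is not onto, $\Phi(C)$ is null. Suppose that $Q$ is onto, and put

$$w(t)=\mu_g(t)+\alpha_0+t\beta_0-Q\mu'_{g'}(t).$$

For fixed $t$, (5) says that $h'(u')=h(Qu'+w(t))$ for $u'$ in an open set, hence for all $u'$. So $w(t)-w(t_0)$ is a period of $h$ for all $t$ and $t_0$.

The periods form a closed subgroup of $\mathbb R^L$. It contains no line, because an ignored direction would be a constant solution of (4). It is therefore discrete, and the continuous function $w$ is constant. The map $Tu'=Qu'+w$ has both required properties. ∎

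### A.3 Proof of Theorem 3

*Charts.* Let $g$ be regular. At some $\omega$, the $3L$ functions

$$
(A,t)\mapsto t^j\,\partial_lh_A(\mu_g(t)+a+bt),\qquad j=0,1,2,\quad l=1,\dots,L,
$$

are linearly independent on $I$. Their evaluation determinant at some $3L$ points of $I$ is thus a nonzero analytic function of $\omega$. The set $\Omega_g$ where it does not vanish is open and has full measure, and (4) has only the zero solution there.

The functions with $j\le1$ are the partial derivatives of $F_g$. By the inverse function theorem, $\Omega_g$ is a countable union of balls $O$, on each of which some $2L$ coordinates of $F_g$ form an analytic diffeomorphism $\psi_O$ onto an open set.

*Matching.* For each such $O$ and each class $g'$, let $\psi'$ denote the same coordinates of $F'_{g'}$. Define $\Phi=\psi_O^{-1}\circ\psi'$ on the open set $(\psi')^{-1}(\psi_O(O))$. Call a connected component of this set *good* if $F'_{g'}=F_g\circ\Phi$ on all of it. On any other component, this equality holds only on a null set. There are countably many components in total.

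Take the coupling of Lemma 7 and work on the event that $c$ is regular. Almost surely $\omega$ lies in one of the balls $O$. For that ball and $g'=c'$, the point $\omega'$ lies in the domain of $\Phi$, with $\Phi(\omega')=\omega$ and $F'_{c'}(\omega')=F_c(\Phi(\omega'))$.

Since $\omega'$ has a density, it almost surely lies in a good component $C$. Since $\omega$ has a density, almost surely $\Phi(C)$ is not null. Lemma 8 then gives $U=T_CU'$, where $T_C$ is one of countably many affine surjections with $h'=h\circ T_C$.

*One affine map.* The event has positive probability, so at least one such map exists. Call it $T$. Since $h$ ignores no direction, the linear parts of $T$ and of each $T_C$ have the same kernel, namely the span of the directions ignored by $h'$. Hence $T_C=\gamma T$ for an affine bijection $\gamma$. From $h\circ\gamma\circ T=h\circ T$ and surjectivity, $\gamma\in\Gamma$. ∎

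## Appendix B. From the Conditions to the Criterion

### B.1 The Algebraic Obstruction

**Lemma 9.** *Let class $g$ have a spline curve with pieces $s_0,\dots,s_m$, and suppose that it is not regular. Then, for all but finitely many $t\in\mathbb R$, there is a nonzero polynomial map $V:\mathbb R^L\to\mathbb R^L$ with*

$$
V\bigl(u-s_k(t)\bigr)\cdot\nabla h_A(u)=0\qquad\text{for all }u,\ k\text{ and }A. \tag{6}
$$

*Proof.* Take $a=0$. For $r(t)=r_0+r_1t+r_2t^2$, the function

$$t\mapsto r(t)\cdot\nabla h_A(s_k(t)+bt)$$

is analytic on $\mathbb R$. So (4) holds if and only if, for all $k$ and $A$, every Taylor coefficient of this function at $t=0$ vanishes.

These coefficients are linear forms in $(r_0,r_1,r_2)\in\mathbb R^{3L}$. Their entries are *polynomials in $b$*, because the base point $s_k(0)$ does not depend on $b$.

By assumption, the system has a nonzero solution for every $b$. All its $3L\times3L$ minors thus vanish identically, and it has a nonzero solution over the field $\mathbb R(b)$. Clearing denominators gives a nonzero polynomial map $r(b,t)$ with

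$$r(b,t)\cdot\nabla h_A(s_k(t)+bt)=0\quad\text{for all }b,\ t,\ k\text{ and }A.$$

For all but finitely many $t$, we have $t\neq0$ and $r(\cdot,t)\not\equiv0$. Take $V(x)=r(x/t,t)$. ∎

### B.2 Network Decoders

**Lemma 10.** *Assume C1. If a nonzero polynomial map $V$ satisfies $V\cdot\nabla h_A\equiv0$ for all $A$, then $h$ ignores a direction.*

*Proof.* Let $d$ be the degree of $V$ and $V_d$ its homogeneous part of degree $d$. Differential operators act on each output of $f$ separately.

*A local equation.* The network $f$ is Lipschitz, and $\bar f=f*\varphi$ is the mean of $h$. The signed measure

$$\int V(u)\cdot(z-u)\,p(\cdot\mid z)\,\varphi(z-u)\,dz$$

is zero. Integrating $y$ against it, as the moment bound in C1 allows, gives $V\cdot\nabla\bar f=0$.

For a tempered distribution $S$, differentiating $\varphi$ gives

$$\bigl((z_l-\partial_l)S\bigr)*\varphi=u_l\,(S*\varphi).$$

The operators $z_l-\partial_l$ commute, so we may define $\mathcal D=\sum_lV_l(z-\nabla)\,\partial_l$. Then $(\mathcal Df)*\varphi=V\cdot\nabla\bar f=0$, and hence $\mathcal Df=0$. Moving all derivatives to the right,

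$$
\mathcal D=V_d(z)\cdot\nabla+\sum_{|\alpha|<d,\ |\beta|\ge1}c_{\alpha\beta}\,z^\alpha\partial^\beta, \tag{7}
$$

where the sum is finite.

*One piece of the network.* Each listed activation is continuous and has finitely many pieces. Each piece is either affine, or the restriction of a meromorphic function with period $2\pi i$ and no real pole. We call the latter *periodic*.

Near almost every $z_0$, each neuron uses a single formula. Indeed, take the neurons in order. On a connected open set where the earlier neurons are analytic, the next pre-activation is analytic. It is then either constant, or meets the breakpoints only on a relatively closed null set.

Fix such a $z_0$ and substitute out the affine neurons. Near $z_0$, the network equals

$$
\tilde f(z)=Wz+e_0+\sum_je_j\,n_j(z),\qquad
n_j(z)=\sigma_j\Bigl(w_j\cdot z+\eta_j+\sum_{k<j}c_{jk}\,n_k(z)\Bigr),
$$

with real coefficients and periodic $\sigma_j$.

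Remove from $\mathbb C^L$, one neuron at a time, the points where a pre-activation is a pole. Each step removes a proper complex-analytic subset of a connected open set, and so leaves it connected. We obtain a domain containing $z_0$ on which $\tilde f$ is holomorphic. Since $\mathcal D\tilde f$ vanishes on a real neighbourhood of $z_0$, it vanishes on this whole domain.

*Recurrence in imaginary directions.* Fix $x\in\mathbb R^L$. By Dirichlet's simultaneous approximation theorem, there are integers $N\to\infty$ along which $N\,w_j\cdot x\to0$ modulo $2\pi$ for all $j$.

By periodicity, $n_j(z+iNx)$ is obtained from $n_j(z)$ by changing the biases $\eta_j$ by imaginary amounts that tend to zero. So, on a fixed complex neighbourhood of $z_0$, it is defined for large $N$ and converges uniformly to $n_j(z)$. Hence

$$\partial^\beta\tilde f(z_0+iNx)\to\partial^\beta\tilde f(z_0)\quad\text{whenever }|\beta|\ge1.$$

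Evaluate $\mathcal D\tilde f=0$ at $z_0+iNx$ and divide by $(iN)^d$. By (7), the limit is $V_d(x)\cdot\nabla f(z_0)=0$.

Choose $x$ with $v=V_d(x)\ne0$. Then $v\cdot\nabla f=0$ almost everywhere. Since $f$ is Lipschitz, it is constant along $v$, and by C1 so is $h$. ∎

### B.3 Arbitrary Decoders

**Lemma 11.** *Let $q_0,\dots,q_m\in\mathbb R^L$, and let $V$ be a nonzero polynomial map with $V(u-q_k)\cdot\nabla h_A(u)=0$ for all $u$, $k$ and $A$. If $h$ ignores no direction, then some $P\in\mathcal Q_L$ vanishes at every $q_k$.*

*Proof.* Let $\mathcal V_u$ be the span of the polynomials $x\mapsto V_l(u-x)$, for $l=1,\dots,L$. These spaces are the translates of $\mathcal V_0$. They have a common dimension $w$, with $1\le w\le L$.

Work in the Grassmannian of $w$-dimensional spaces of polynomials of degree at most $\deg V$. Let $\mathcal K$ be the closed set of spaces that contain a nonzero polynomial vanishing at every $q_k$.

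*Every translate lies in $\mathcal K$.* Choose $x_0$ with $v=V(x_0)\ne0$. Since $h$ does not ignore $v$, there is an $A$ such that $v\cdot\nabla h_A(u)\ne0$ for a dense set of $u$. For these $u$, the polynomial

$$x\mapsto V(u-x)\cdot\nabla h_A(u)$$

lies in $\mathcal V_u$, vanishes at every $q_k$, and is nonzero at $x=u-x_0$. So $\mathcal V_u\in\mathcal K$ for a dense set of $u$, and by continuity for all $u$.

*A limit of translates is invariant.* The closure $\mathcal K_0$ of $\{\mathcal V_u\}$ is contained in $\mathcal K$ and is stable under translations. Take $\mathcal V\in\mathcal K_0$ and translate it by $s$ along the first coordinate axis. Its Plücker coordinates are polynomials in $s$, so it converges as $s\to\infty$. The limit lies in $\mathcal K_0$ and is fixed by translations along that axis.

Repeat with each of the other axes. Translations commute, so the earlier invariances persist. We reach a space in $\mathcal K$ that is invariant under all translations, hence under differentiation.

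This space contains a nonzero $P$ vanishing at every $q_k$, together with all derivatives of $P$. Its dimension is at most $L$, so $P\in\mathcal Q_L$. ∎

### B.4 Proof of Theorem 1

If $h'=h\circ T$ and (3) holds, then $h(U(t))=h'(U'(t))$ for all $t$. Equivalence follows from (2).

For the converse, by Theorem 3 it suffices to show that every class is regular. Suppose that class $g$ is not.

Under C1, Lemma 9 gives a nonzero polynomial map $u\mapsto V(u-s_0(t))$ that is orthogonal to every $\nabla h_A$. By Lemma 10, $h$ ignores a direction, a contradiction.

Under C2, note first that members of $\mathcal Q_L$ have degree less than $L$. This is because a polynomial of degree $d$ has nonzero derivatives of each degree $0,\dots,d$. Membership is a closed rank condition on the coefficients, so the members of unit norm form a compact set. The set of $t$ that witness richness is therefore open. As it is nonempty, it contains a $t$ to which Lemma 9 applies. Lemma 11 with $q_k=s_k(t)$ then contradicts richness. ∎

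### B.5 Proof of Proposition 2

The set $\mathcal Q_1$ consists of the nonzero constants, which gives the first claim.

A cubic spline with simple knots $\tau_1,\dots,\tau_m$ has pieces

$$s_k(t)=s_{k-1}(t)+v_k(t-\tau_k)^3,$$

where the cubic $s_0$ and the vectors $v_k$ are free. Fix a $t$ that is not a knot. The set $\mathcal Q_2$ consists of the nonzero affine functions. If the $v_k$ span $\mathbb R^2$, the points $s_k(t)$ are not collinear. This gives the second claim.

For the third, let $P\in\mathcal Q_L$. Choose a basis of the span of $P$ and its derivatives that is adapted to the filtration by degree and ends with $P$. In this basis, each $\partial_l$ is a strictly triangular matrix of size at most $L$. Taylor's formula reads

$$P(x)=\Bigl(\exp\bigl(\textstyle\sum_lx_l\partial_l\bigr)P\Bigr)(0).$$

It expresses $P$ polynomially in the entries of these matrices and the values of the basis at $0$. These are at most $L^2(L-1)/2+L\le L^3$ numbers. So the semialgebraic cone $\mathcal Q_L$ has dimension at most $L^3$, and its unit-norm part has dimension at most $L^3-1$.

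The zero set of each $P$ has dimension at most $L-1$. With $n=m+1\ge L^3$, the $n$-tuples of points on which some $P\in\mathcal Q_L$ vanishes thus form a semialgebraic set of dimension at most

$$L^3-1+n(L-1)<nL .$$

This set is null. The linear map from spline coefficients to $(s_0(t),\dots,s_m(t))$ is onto, so the preimage is null too. ∎

## Appendix C. Classes and Noise

**Lemma 12.** *Under C1, if $h$ ignores no direction, then $\Gamma$ is compact.*

*Proof.* The set of all gradients $\nabla h_A(u)$ is bounded and spans $\mathbb R^L$. If $\gamma\in\Gamma$ has linear part $Q$, then $Q^\top$ maps this set onto itself. So the linear parts and their inverses are uniformly bounded. Since $\Gamma$ is closed, it remains to bound $\gamma(0)$.

Suppose that $\gamma_n(u)=v_n+Q_nu$ lies in $\Gamma$ with $|v_n|\to\infty$. Pass to a subsequence with $v_n/|v_n|\to v$ and $Q_n\to Q$, where $Q$ is invertible.

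We claim that, along a further subsequence, every pre-activation and every neuron output $e$ satisfies

$$
\frac{e(v_n)}{|v_n|}\to\kappa_e,\qquad e(v_n+z)-e(v_n)\to e_\infty(z),\qquad e_\infty(z+sv)=e_\infty(z)+s\kappa_e .
$$

This holds for the inputs and is preserved by affine combinations. For $\sigma\circ e$ there are two cases. If $e(v_n)$ has a finite limit, then $\kappa_e=0$, and the claim holds with constant $0$. If $e(v_n)\to\pm\infty$, then $\sigma$ has a limiting slope there, which multiplies both $e_\infty$ and $\kappa_e$.

Now $f-\bar f$ is bounded and $\bar f(v_n)=\bar f(0)$, so $\kappa_e=0$ for every output. Let $n\to\infty$ in

$$\bar f(u)-\bar f(0)=\bar f(v_n+Q_nu)-\bar f(v_n).$$

This shows that $\bar f(u)$ equals $(f_\infty*\varphi)(Qu)$ up to a constant. Hence $\bar f$, $f$ and $h$ are all constant along $Q^{-1}v$, a contradiction. ∎

**Proof of Corollary 4.** Replace $U'$ by $TU'$ and $h'$ by $h$. This does not change the data, and non-degenerate Gaussian random effects remain so. By Theorem 1, $U=\gamma U'$ almost surely.

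*Case 1.* The curves $\mu_c$ and $\mu'_{c'}$ are almost surely confounded, and confounding is an equivalence relation. By assumption, each of $c$ and $c'$ then determines the other. This matches the classes and their proportions. Since $h(U)=h(U')$, the class-conditional laws of the visits agree as well.

*Case 2.* Compactness under C1 is Lemma 12. The paths of a class fill an affine space $\{\mu+a+bt\}\cong\mathbb R^{2L}$. Two such spaces are equal or disjoint, and $\Gamma$ permutes them. Fix the space $\mathcal S$ of a class $g$ of $\mathcal M$, and let $\Gamma_{\mathcal S}$ be its stabiliser.

The group $\Gamma_{\mathcal S}$ is finite. Otherwise, as a compact Lie group, it would contain a one-parameter subgroup generated by a nonzero affine vector field $V$. For any path $U\in\mathcal S$, the function $r(t)=V(U(t))$ would have degree at most $1$ and would solve (4). Class $g$ is regular by Section B.4, so $r=0$ for all $\omega$ in the open set $\Omega_g$. This forces $V=0$.

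Consider the classes of either model whose space lies in the $\Gamma$-orbit of $\mathcal S$. Move each of them into $\mathcal S$ by a fixed element of $\Gamma$. The relation $U\in\Gamma U'$ persists. The events $U\in\mathcal S$ and $U'\in\mathcal S$ now coincide, and on them $\gamma\in\Gamma_{\mathcal S}$. So the two finite Gaussian mixtures on $\mathcal S$ have the same average over $\Gamma_{\mathcal S}$.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). Each $\Gamma_{\mathcal S}$-orbit of Gaussian laws therefore has the same total weight in both models. Classes in one orbit give the same law of visits, so an orbit holds at most one class of each model. This matches these classes, their proportions and, up to $\Gamma$, their path laws. As $\mathcal S$ varies, every class of $\mathcal M'$ is reached, since $U'\in\Gamma U$. Taking means gives the statement on the curves.

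In both cases, Bayes' rule gives equal posterior class probabilities. ∎

**Proof of Corollary 5.** Let $Q$ be the linear part of the bijection $T$, and put $u'_n=T^{-1}u_n$. By the Arzelà–Ascoli theorem, $f'(u'_n+\cdot)-f'(u'_n)$ converges along a subsequence to a Lipschitz function $f'_\infty$.

Since $f'*\varphi=(f*\varphi)\circ T$, the function $f'_\infty*\varphi$ is affine with linear part $JQ$. Hence $f'_\infty(z)=JQz$.

The laws $h(u_n)$ and $h'(u'_n)$ are equal. Dominated convergence of their covariances gives

$$
JJ^\top+\operatorname{diag}\sigma_y^2=JQQ^\top J^\top+\operatorname{diag}\sigma_y'^2 .
$$

The block indexed by the two disjoint sets of rows reads $J_1(QQ^\top-I)J_2^\top=0$, with $J_1$ and $J_2$ invertible. So $Q$ is orthogonal.

Composition with $T$ now commutes with convolution by $\varphi$, which gives $f'=f\circ T$. The displayed identity gives $\sigma'_y=\sigma_y$. ∎

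## Appendix D. Counterexamples

The three subsections prove the three parts of Proposition 6.

### D.1 Quadratic Decoders with Degenerate Curves

Let $E_1,E_2,E_3$ be left multiplication by the quaternions $i,j,k$ on $\mathbb R^4$. Define

$$
C_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
C_2=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
C_{2+l}=\begin{pmatrix}0&E_l\\-E_l&0\end{pmatrix}.
$$

These five $8\times8$ matrices are symmetric and traceless. They satisfy $C_kC_l+C_lC_k=2\delta_{kl}I$ and $C_1\cdots C_5=-I$.

Put $q(x)=(x^\top C_lx)_{l\le5}$. On $\mathbb R^8\times\mathbb R^8$, let

$$
f_\pm(x,w)=\bigl(|x|^2+|w|^2,\ q(x)\pm q(w)\bigr).
$$

Give the two models the decoders $\mathcal N(f_\pm,I_6)$ and standard Gaussian random effects. Give them the same classes, with curves that vanish in the last eight coordinates.

*The models are equivalent.* The vectors $w_j=a+bt_j+\varepsilon_j\in\mathbb R^8$ are independent of the other coordinates. It suffices to show that the law of $(|w_j|^2,q(w_j))_j$ is unchanged when $q$ changes sign.

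Near zero, its moment generating function is

$$\mathbb E\exp\sum_jw_j^\top S_jw_j,\qquad S_j=\xi_{j0}I+C(\xi_j),\qquad C(\xi)=\sum_l\xi_lC_l .$$

Integrating out $\varepsilon_j$ produces the factor $\det(I-2S_j)^{-1/2}$ and replaces $S_j$ by $S_j(I-2S_j)^{-1}$. Since $C(\xi)^2=|\xi|^2I$ and $C(\xi)$ is traceless, the determinant is even in $\xi_j$. For the same reason, the new matrix is $\tilde\xi_{j0}I+C(\tilde\xi_j)$, with $\tilde\xi_{j0}$ even and $\tilde\xi_j$ odd in $\xi_j$.

With $\omega=(a,b)\in\mathbb R^2\otimes\mathbb R^8$, what remains is

$$
\mathbb E\exp\Bigl[\omega^\top\Bigl(N_0\otimes I+\sum_{l=1}^5N_l\otimes C_l\Bigr)\omega\Bigr],\qquad
N_l=\sum_j\tilde\xi_{jl}\begin{pmatrix}1&t_j\\t_j&t_j^2\end{pmatrix}.
$$

Five symmetric $2\times2$ matrices are linearly dependent, so $\sum_{l=1}^5v_lN_l=0$ for a unit vector $v$. We also have $C(v)C_lC(v)=2v_lC(v)-C_l$. The orthogonal change of variables $I\otimes C(v)$ therefore reverses the sign of $\sum_{l=1}^5N_l\otimes C_l$ and fixes $N_0\otimes I$. This gives the required invariance.

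*No affine map relates them.* The mean of $h_\pm$ is $f_\pm+(16,0,\dots,0)$. So $h_-=h_+\circ T$ would give $f_-=f_+\circ T$. The first output forces $T$ to be linear and orthogonal. The other outputs then show that $T$ conjugates each $C_l\oplus C_l$ to $C_l\oplus(-C_l)$. The products over $l$ have traces $-16$ and $0$, a contradiction. ∎

### D.2 The Quadratic Term in the Criterion

Take $L=3$, one class, $\mu=0$ and $y\in\{0,1,2\}$. Let

$$
h_{\{1\}}(u)=\kappa e^{-|u|^2/4},\qquad h_{\{2\}}(u)=\kappa e^{-\sum_l\lambda_lu_l^2},
$$

with distinct $\lambda_l\in(0,1/2)$. Each function is the convolution of $\varphi$ with a multiple of a Gaussian density. For small $\kappa$ they therefore come from a decoder, also for nearby values of $\lambda$.

Choose $\omega_0$ such that the three functions $U_l(t)=a_l+b_lt$ are nonconstant with distinct roots. Equation (4) reads

$$\sum_lr_lU_l=\sum_l\lambda_lr_lU_l=0 .$$

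So $(r_lU_l)_l=\rho(t)\,(\lambda_2-\lambda_3,\ \lambda_3-\lambda_1,\ \lambda_1-\lambda_2)$ for a polynomial $\rho$, which must be divisible by $U_1U_2U_3$. If $r$ has degree at most $1$, then $\rho$ has degree at most $2$. Hence $\rho=0$ and $r=0$.

The same computation shows that the map from $\omega\in\mathbb R^6$ to the six coefficients of $\bigl(\sum_lU_l^2,\ \sum_l\lambda_lU_l^2\bigr)$ is a local diffeomorphism at $\omega_0$. This remains true for $\lambda'$ near $\lambda$, and the two local images share a ball.

Pull back one density on that ball through each map. The two resulting models are equivalent. If $h'=h\circ T$, then $h_{\{1\}}$ forces $T$ to be linear and orthogonal, and $h_{\{2\}}$ forces $\lambda'$ to be a permutation of $\lambda$. Any $\lambda'\ne\lambda$ close enough to $\lambda$ excludes this. ∎

### D.3 Boundedly Many Visits

Take $L=G=1$ and any spline curve, so that C2 holds. Let $a$ be uniform on $[0,2\pi]$, and let $b$ be an independent standard Gaussian. For an integer $N\ge\max(n,2)$, let $y$ be binary with

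$$
\Pr(y=1\mid U=u)=\tfrac12+\kappa\,(\cos u\pm\cos Nu).
$$

For small $\kappa$, this comes from the decoder with success probability $\tfrac12+\kappa\bigl(e^{1/2}\cos z\pm e^{N^2/2}\cos Nz\bigr)$.

Expand (2) for at most $n$ visits. The sign enters only through terms with an odd number of factors $\cos NU(t_j)$. As functions of $a$, these terms have frequencies $k+Nk'$ with $k'$ odd and $|k|\le n-1$. No such frequency is zero, so these terms have mean zero. The two models therefore agree on all such schedules.

An affine map relating the two effective decoders must preserve the frequencies, so it has the form $u\mapsto\pm u+u_0$. The first harmonic forces $u_0\in2\pi\mathbb Z$, and the $N$-th harmonic then has the wrong sign. ∎
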